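# How Many Distributions Must Be Abandoned? The Sample Complexity of Group Distributionally Robust Optimization with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group distributionally robust optimization (GDRO) over $m$ distributions can be dominated by a few outliers. We ask for a model that is $\epsilon$-competitive, on all but $K$ distributions, with the best model that may ignore $k\le K$ of them. For convex problems of large capacity, we determine the trade-off between $K$ and the sample complexity, up to logarithmic factors in both. Outliers add no cost exactly when $K$ reaches
$$K^*=\min\big\{\sqrt{mk},\ k\,\epsilon^{-k/(k+1)}\big\}.$$
Against one outlier it therefore suffices to abandon about $\epsilon^{-1/2}$ distributions, whereas average top-$k$ risk optimization needs about $\epsilon^{-1}$, however it is tuned. Our algorithms train many coarse models on shared samples, and then average a subfamily whose errors are dispersed and whose outliers are concentrated. The lower bound holds for all adaptive algorithms, already for linear losses in Euclidean space.

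## 1 Introduction

Learning from one distribution means minimizing one risk. Given distributions $\mathcal P_1,\dots,\mathcal P_m$, GDRO instead solves
$$\min_{w\in\mathcal W}\max_{i\in[m]}\big\{R_i(w)=\mathrm E_{z\sim\mathcal P_i}[\ell(w;z)]\big\}.$$
Let $G$ bound the gradients, let $D$ measure the size of $\mathcal W$, and call $d=G^2D^2$ the *capacity*. Stochastic approximation (SA) solves convex GDRO with $O((d+m\ln m)/\epsilon^2)$ samples (Soma et al., 2022; Haghtalab et al., 2022; L. Zhang et al., 2023). The capacity is paid for once, rather than once per distribution.

A single outlier can, however, dictate the maximum. L. Zhang et al. (2023) therefore replace it by the average of the largest risks, and prove convergence rates for this surrogate. We study the goal behind the surrogate. Let $T_k(w)$ be the $(k+1)$-th largest of $R_1(w),\dots,R_m(w)$, that is, the maximum risk after $k$ distributions are removed. Given $K\ge k$, we seek $\hat w\in\mathcal W$ with
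$$T_K(\hat w)\le \mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}=\min_{w\in\mathcal W}T_k(w). \tag{1}$$
The benchmark ignores $k$ outliers, and the learner may abandon $K$ distributions. How large must $K$ be to retain the efficiency of GDRO, and what does a smaller $K$ cost?

### 1.1 Few Outliers

For fixed $k$ and $d\ge m$, we show that the sample complexity of (1) is
$$\widetilde\Theta\left(\frac d{\epsilon^2}\left(1+\min\left\{\frac m{K^2},\ \frac1{\epsilon^kK^{k+1}}\right\}\right)\right). \tag{2}$$

The case $k=1$ explains the exponent. Suppose there are $1/\epsilon$ suspects, each with its own candidate model. If the errors of different candidates fall on different distributions, then averaging $K$ candidates divides these errors by $K$. Each candidate then needs accuracy only $K\epsilon$, at a total cost of $\epsilon^{-1}d/(K\epsilon)^2$. The difficulties are to force the errors apart and, for $k>1$, to exploit overlaps between the suspected sets.

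### 1.2 Many Outliers

For $k\ge\log_2m$ and $d\ge mK$, the sample complexity is
$$\widetilde\Theta\left(\frac d{\epsilon^2}\left(1+\frac{mk}{K(K-k+1)}\right)\right)$$
until $K$ comes within a polylogarithmic factor of $k/\epsilon$. For $K\ge2k/\epsilon$ it is $\widetilde\Theta(d/\epsilon^2)$. Thus, if an $\eta$ fraction of the distributions are outliers, abandoning a $\sqrt\eta$ fraction restores full efficiency at every accuracy.

## 2 Related Work

Soma et al. (2022) prove an $\Omega((d+m)/\epsilon^2)$ lower bound for GDRO. They, L. Zhang et al. (2023), and Wang and Yang (2023) give stochastic algorithms for the average top-$k$ risk. These guarantees concern the convex surrogate, whose relation to (1) is given in Proposition 2. Trimming of individual examples is studied by Hu et al. (2020) and Zhai et al. (2021).

Two earlier results are closest to ours. Qiao (2018) shows that $k$ adversarial sources cause a $\Theta(k+\ln m)$ overhead in collaborative learning. His setting is realizable and gives each source its own classifier, whereas ours is agnostic and asks for one model. Z. Zhang et al. (2024) show that multi-distribution learning with a proper deterministic output needs $\Omega(dm/\epsilon^2)$ samples, where $d$ is the VC dimension. Our lower bound has a related cause: a limit on $K$ restricts how many models can be mixed, even over a convex domain. We know of no published trade-off between $K$ and the sample size.

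We borrow several tools.

- Spread families and their greedy extraction come from Alweiss et al. (2021) and Kupavskii and Zakharov (2024). The planted view of spreadness is that of Mossel et al. (2022).
- Our moment bound follows the method of Janson et al. (2004).
- Section 5 combines reweighting in the style of Clarkson (1995) with a growing sample pool, as in Z. Zhang et al. (2024).
- The lower bound uses the hardness of testing codes of large dual distance (Ben-Sasson et al., 2005) and the dyadic stopping argument behind the reverse maximal inequality of Stein (1969).

## 3 GDRO with Outlier Distributions

### 3.1 Preliminaries

Throughout, $m\ge3$, $1\le k\le K<m$, $0<\epsilon\le1/40$, and $d\ge G^2D^2$ is a positive integer.

**Assumption 1.** $\mathcal W$ is convex and compact. It carries a distance-generating function $\nu$ that is $1$-strongly convex in a norm $\|\cdot\|$, with $\max\nu-\min\nu\le D^2$.

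**Assumption 2.** $0\le\ell(w;z)\le1$ and $\|\nabla\ell(w;z)\|_*\le G$.

**Assumption 3.** Each $R_i$ is convex, with subgradient $\mathrm E_{z\sim\mathcal P_i}\nabla\ell(w;z)$.

Section 5 uses the following stronger condition.

**Assumption 4.** Each $\ell(\cdot;z)$ is convex.

An algorithm knows $\mathcal W$ and $\ell$, and chooses adaptively which distribution to sample. Let $\mathsf N$ be the smallest budget with which (1) can be achieved with probability $2/3$ on all problems satisfying Assumptions 1–4.

We use four known facts.

**(F1)** Mirror descent from $\arg\min\nu$, with step size $\eta$ and vectors $v_j$, satisfies
$$\textstyle\sum_j\langle v_j,w_j-w\rangle\le D^2/\eta+\frac\eta2\sum_j\|v_j\|_*^2\qquad\forall w\in\mathcal W.$$
The diameter of $\mathcal W$ is at most $2\sqrt2D$ (Nemirovski et al., 2009).

**(F2)** Hedge with at most $m$ experts, rewards in $[-1,1]$ and step size $\sqrt{2\ln m/n}$ has regret at most $\sqrt{2n\ln m}$ at every time $t\le n$ (Cesa-Bianchi and Lugosi, 2006).

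A *gate* is Hedge on two experts with rewards $0$ and $r_t$. Its value $g_t$ is the weight of the second expert, so
$$\textstyle\sum_{s\le t}g_sr_s\ge\big(\sum_{s\le t}r_s\big)_+-\sqrt{2n\ln m}.$$

**(F3)** Online gradient ascent on $[0,1]$, for at most $N$ functions that are $2$-strongly concave and $3$-Lipschitz, has regret at most $3(1+\ln N)$ (Hazan et al., 2007).

**(F4)** Let $\mathcal L_j(w)$ be the average of the $j$ largest risks. Under Assumptions 1–3, Algorithm 7 of L. Zhang et al. (2023) minimizes $\mathcal L_j$ with expected error $O((DG+\sqrt{m\ln m})\ln t/\sqrt t)$ after $t\ge2$ samples.

Our algorithms search over a level $\lambda\in[0,1]$. A $k$-subset $O\subset[m]$ is *feasible* if some $w^*$ has $R_i(w^*)\le\lambda$ for all $i\notin O$. Such a set exists when $\lambda\ge\mathrm{OPT}$. For a model $w^O$ attached to $O$, write
$$e_i(O)=(R_i(w^O)-\lambda)_+\,\mathbb I[i\notin O].$$

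### 3.2 The Sample Complexity

Define
$$\Phi_\theta=1+\frac kK\min\left\{\frac m{K-k+1},\ \Big(\frac{\theta k}{K\epsilon}\Big)^k\right\}.$$

**Theorem 1.** There is an absolute constant $C$ such that, with $\Lambda=C\ln^C(dm/\epsilon)$, for all $k\le m/2$ and $d\ge12\ln m$,
$$\frac{d\,\Phi_{1/\Lambda}}{\Lambda\epsilon^2}\ \le\ \mathsf N\ \le\ \Lambda\,\frac{(d+m)\Phi_\Lambda+mK}{\epsilon^2}.$$
If $k\le\lceil\log_2m\rceil$, the upper bound improves to $\Lambda(d\,\Phi_\Lambda+m)/\epsilon^2$ and does not need Assumption 4.

**Remark 1.** If $K\ge2\Lambda K^*$, then $\Phi_\Lambda\le2$. If $K\le K^*/(\rho\Lambda)$ with $\rho\ge1$, then $\Phi_{1/\Lambda}\ge\rho^2$. This is the threshold stated in the abstract. For fixed $k$ and $d\ge m$, the two bounds give (2).

### 3.3 Comparisons with Average Top-$k$ Risk Optimization

**Proposition 2.** If $K+1\ge2k/\epsilon$, every $\epsilon/2$-minimizer of $\mathcal L_{K+1}$ satisfies (1). If $K+1<k/(4\epsilon)$ and $m>k+K$, there is a problem on which the exact minimizer of $\mathcal L_j$ violates (1) for every $j\in[m]$.

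**Remark 2.** For fixed $k$, the surrogate thus needs $K$ of order $\min\{m,1/\epsilon\}$. With the same $\widetilde O((d+m)/\epsilon^2)$ samples, Theorem 1 needs only $K=\widetilde O(\min\{\sqrt m,\epsilon^{-k/(k+1)}\})$.

## 4 An SA Approach for Few Outliers

By Proposition 2 and (F4), we may assume $K+1<2k/\epsilon$. Set
$$L=\frac K{60k^2},\quad \gamma=\frac1{k\lceil\ln m\rceil},\quad \Gamma=\frac{k^2}\gamma,\quad \alpha=\frac\epsilon{1440},\quad \Psi(x)=1+\min\Big\{\frac m{x^2},\frac1{\epsilon^kx^{k+1}}\Big\}.$$
We maintain a family $\mathcal A$ of $k$-sets that may still be feasible, and train one model for each member.

### 4.1 Signatures

A *design* assigns some members of $\mathcal A$ to disjoint clusters. Cluster $c$ holds a fraction $\pi_c$ of $\mathcal A$, and has a nonempty *kernel* $Q_c$ contained in all its members.

The *signature* of $O$ is $X(O)=\{c\}\cup(O\setminus Q_c)$ if $O$ lies in cluster $c$, and $X(O)=O$ if it is unassigned. It has at most $k$ *symbols*, each a cluster or an index in $[m]$. Give the symbols rates
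$$p_c=\min\{1,L\pi_c\},\qquad p_i=L\epsilon\le1,$$
and put $p(Y)=\prod_{v\in Y}p_v$.

A *cell* is a subset $Y$ of some signature, possibly empty. Let $\mathcal A_Y=\{O\in\mathcal A:Y\subseteq X(O)\}$ and $\pi(Y)=|\mathcal A_Y|/|\mathcal A|$. Define
$$\omega_Y=\frac{\pi(Y)}{\gamma^{|Y|}p(Y)},\qquad \rho_Y\propto\pi(Y)k^{-|Y|}\ \text{ with }\sum_Y\rho_Y=1,$$
$$\Omega=\max_O\sum_{Y\subseteq X(O)}\omega_Y,\qquad \sqrt V=\max_O\sum_{Y\subseteq X(O)}\omega_Y\sqrt{2\min\{m,1/\rho_Y\}}.$$
The quantity $V$ will bound the second moment of our importance weights.

**Lemma 3.** Every nonempty $\mathcal A$ has a design with $\Omega=O(k^2\Gamma)$ and $V=O(k^4\Gamma^2\Psi(L/\Gamma))$.

### 4.2 Training the Ensemble

Each cell has an adversary, which looks for a distribution on which the members of that cell err together. The gates $g$ stop a very low risk of one model from hiding a high risk of another. The gates $h$ do the same across cells.

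> **Algorithm 1: Ensemble training.** Input: $\lambda$, $\mathcal A$ with its design, and $\delta$.
>
> Set $n=\lceil32\Omega^2\alpha^{-2}\ln(4m|\mathcal A|/\delta)\rceil$, $B=\lceil1024dV/(n\delta^2\alpha^2)\rceil$, and $\eta=\sqrt2D/(G\sqrt{VnB})$.
>
> Keep a Hedge distribution $q^Y$ on $[m]$ for each cell. For each $O$, keep a mirror descent iterate, gates $g(O,i)$ for $i\notin O$, and gates $h(O,Y)$ for $Y\subseteq X(O)$. Put $g(O,i)=0$ if $i\in O$ or $O$ has been eliminated.
>
> For $t=1,\dots,n$:
>
> 1. Let $\mu_{t,i}=\frac1{2m}+\frac12\sum_Y\rho_Yq^Y_{t,i}$ and $u^O_{t,i}=g_t(O,i)\sum_{Y\subseteq X(O)}h_t(O,Y)\,\omega_Yq^Y_{t,i}$.
> 2. Repeat $B$ times: draw $i\sim\mu_t$ and $z\sim\mathcal P_i$, and let every $O$ take a mirror descent step with gradient $(u^O_{t,i}/\mu_{t,i})\nabla\ell(\cdot;z)$. Let $w^O_t$ be the average of its $B$ query points.
> 3. Draw a fresh $z_{t,i}\sim\mathcal P_i$ for every $i$. Put $r^O_{t,i}=\ell(w^O_t;z_{t,i})-\lambda$ and $y_t(O,Y)=\sum_iq^Y_{t,i}\,g_t(O,i)\,r^O_{t,i}$.
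> 4. Update $g(O,i)$ with reward $r^O_{t,i}$, and $h(O,Y)$ with reward $y_t(O,Y)$. Update $q^Y$ with rewards $|\mathcal A_Y|^{-1}\sum_{O\in\mathcal A_Y}g_t(O,i)r^O_{t,i}$, $i\in[m]$.
> 5. Eliminate $O$ if $\omega_Y\sum_{s\le t}y_s(O,Y)>n\alpha$ for some $Y\subseteq X(O)$.
>
> Return the set $\mathcal S$ of survivors and the models $w^O=\frac1n\sum_tw^O_t$.

**Lemma 4.** Under Assumptions 1–3, with probability at least $1-\delta$, a given feasible member of $\mathcal A$ (if there is one) survives, and
$$\frac1{|\mathcal A|}\sum_{O\in\mathcal S\cap\mathcal A_Y}e_i(O)\le2\alpha\gamma^{|Y|}p(Y)\qquad\text{for all }Y\text{ and }i. \tag{3}$$

### 4.3 Rounding the Ensemble

The uniform average of the survivors may fail on order $k/\epsilon$ distributions. To reduce this number, we plant a random survivor and average under a posterior that has partly located it.

> **Algorithm 2: Posterior rounding.**
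>
> 1. Draw $O^\circ$ uniformly from $\mathcal S$, and independent $\xi_v\sim\mathrm{Bernoulli}(p_v)$ for all symbols. Put $\xi'_v=\max\{\xi_v,\mathbb I[v\in X(O^\circ)]\}$.
> 2. Reveal $\xi'_c$ for every cluster $c$.
> 3. While some unrevealed $i\in[m]$ has $\Pr[i\in X(O^\circ)\mid\text{revealed values}]>\epsilon/4$, reveal $\xi'_i$ for the smallest such $i$.
> 4. Return $\hat w=\mathrm E[w^{O^\circ}\mid\text{revealed values}]$.

The posterior weight of $O$ is proportional to the product of $\xi'_v/p_v$ over the revealed $v\in X(O)$. No samples are needed.

**Lemma 5.** If $|\mathcal S|\ge|\mathcal A|/2$ and (3) holds, then $T_K(\hat w)\le\lambda+\epsilon/2$ with probability at least $5/6$.

Each run of Algorithm 1 therefore yields a solution or halves $\mathcal A$. This leads to the following guarantee.

**Theorem 6.** Under Assumptions 1–3, (1) can be achieved with probability $2/3$ using
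$$\big(k\ln(dm/\epsilon)\big)^{O(1)}\cdot\frac{d\,\Psi\big(K/(60k^5\lceil\ln m\rceil)\big)+m}{\epsilon^2}$$
samples, and $m^{O(k)}$ mirror descent steps and arithmetic operations per sample.

## 5 An SA Approach for Many Outliers

Halving takes $k\log_2m$ phases, which is too many when $k$ is large. We now select models one at a time and reuse a single pool of samples.

The pool consists of $N=mn$ independent triples $(i_j,U_j,z_j)$. Here $i_j$ is uniform on $[m]$, $U_j$ is independently uniform on $[0,1]$, and $z_j\sim\mathcal P_{i_j}$. A sample $z_j$ is drawn only when it is first needed.

For $a\in[0,1]^m$, the routine $\mathrm{Fit}(O,a)$ makes one pass over the pool. It keeps a mirror descent iterate $w_j$ with step size $1/G^2$, and one online gradient ascent learner on $[0,1]$ per distribution. It skips entry $j$ unless $U_j\le a_{i_j}$ and $i_j\notin O$.

On an entry that is not skipped, let $g_j$ be the value of learner $i_j$, and let $r_j=\ell(w_j;z_j)-\lambda$. The iterate moves with gradient $g_j\nabla\ell(w_j;z_j)$, and learner $i_j$ is updated on $x\mapsto xr_j-x^2$. The output is $w^O=\frac1N\sum_{j=1}^Nw_j$.

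Let $\mathcal G$ be the set of vectors $a$ with $\sum_ia_i\le1$ whose entries have the form $2^j/(4m)$, $j=0,1,\dots$

**Lemma 7.** Under Assumptions 1–4, let $O$ be feasible and $n\ge2$. With probability at least $1-\delta$, simultaneously for all $a\in\mathcal G$, the output of $\mathrm{Fit}(O,a)$ satisfies
$$\sum_ia_ie_i(O)^2=O\Big(\frac{d+m\ln N+\ln(1/\delta)}n\Big).$$

In this section, set
$$b=\min\{k,K-k\},\quad J=\Big\lfloor\frac K{k+b}\Big\rfloor,\quad F=\max\Big\{1,\frac m{(b+1)J^2}\Big\},\quad \alpha=\frac\epsilon{4\log_2(3m)},\quad \beta^2=\frac{\alpha^2}{4F}.$$

> **Algorithm 3: Greedy selection.** Input: $\lambda$ and a pool. Initialize $a_i=1/(4m)$.
>
> For $t=1,\dots,J$:
>
> 1. Round each $a_i$ down to the form $2^j/(4m)$, obtaining $\bar a$. Compute $w^O=\mathrm{Fit}(O,\bar a)$ for every $k$-set $O$.
> 2. From fresh samples, form estimates $\hat R_i(w^O)$ that are all accurate to $\epsilon/8$. Put $\hat e_i(O)=(\hat R_i(w^O)-\lambda-\epsilon/8)_+\,\mathbb I[i\notin O]$.
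> 3. Select $O_t$ with $\sum_ia_i\hat e_i(O_t)^2\le\beta^2$, and write $\hat e_{t,i}=\hat e_i(O_t)$. If there is none, reject $\lambda$.
> 4. Multiply each $a_i$ by $1+\min\{1,\hat e_{t,i}/(J\alpha)\}$.
>
> Return the average of the $J$ selected models.

**Theorem 8.** Under Assumptions 1–4, (1) can be achieved with probability $2/3$ using
$$\frac{\ln^{O(1)}(dm/\epsilon)}{\epsilon^2}\left((d+m)\Big(1+\frac{mk}{K(K-k+1)}\Big)+mK\right)$$
samples.

## 6 A Matching Lower Bound

**Theorem 9.** There is an absolute constant $c>0$ such that, for $d\ge\max\{12,k\}$,
$$\mathsf N\ge c\,d\,\Psi(1300K\ln^2m)/\epsilon^2.$$
Moreover, $\mathsf N\ge c\,d/\epsilon^2$ for all $d\ge12$. Both bounds hold for affine losses and $\nu=\frac12\|\cdot\|_2^2$.

**Remark 3.** The construction has two kinds of distributions. *Markers* force the learner to mix only $\widetilde O(K)$ candidates. *Tests* then force it to find the one good candidate. Examining a candidate costs $\widetilde\Omega(d/(K\epsilon)^2)$ samples.

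## 7 Analysis

### 7.1 Proof of Theorem 1

We deduce the theorem from Proposition 2 and Theorems 6, 8 and 9. Put $k_0=\lceil\log_2m\rceil$.

If $k\le k_0$, then polynomials in $k$ are polylogarithmic, and $K/k\le K-k+1\le K$. Both bounds follow from Theorems 6 and 9. Assume from now on that $k>k_0$.

*Upper bound.* If $K+1\ge2k/\epsilon$, use Proposition 2 and (F4). Otherwise $(\Lambda k/(K\epsilon))^k\ge2^k\ge m$. The minimum in $\Phi_\Lambda$ is then its first term, and Theorem 8 applies.

*Lower bound.* If $K\epsilon/k\ge1/\Lambda$, then $\Phi_{1/\Lambda}\le2$, and the bound $cd/\epsilon^2$ suffices. Otherwise set
$$s=\min\{K-k+1,\lfloor k/k_0\rfloor\},\quad K_0=k_0+\Big\lfloor\frac{K-k}s\Big\rfloor,\quad m_0=k_0+\Big\lfloor\frac{m-k}s\Big\rfloor.$$
Take any problem with parameters $(m_0,k_0,K_0)$ and optimum $\mathrm{OPT}_0$. Copy each distribution $s$ times, add $k-sk_0$ distributions with constant loss $1$, and pad to $m$ with constant loss $0$. The new optimum is at most $\mathrm{OPT}_0$.

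We may assume $\mathrm{OPT}_0+\epsilon<1$, since otherwise every model solves the original problem. If a solution of the new problem exceeds $\mathrm{OPT}_0+\epsilon$ on $j$ original distributions, then $sj+k-sk_0\le K$, so $j\le K_0$. Hence $\mathsf N$ is at least the sample complexity for $(m_0,k_0,K_0)$.

We have
$$\frac{\min\{K-k+1,k\}}{2k_0}\le s\le\frac{2k(K-k+1)}K.$$
The left inequality gives $K_0\le3k_0K/k$. Since $m_0\ge m/(2s)$, the right one gives
$$\frac{m_0}{K_0^2}\ge\frac{mk}{36k_0^2K(K-k+1)}.$$
If $K_0\ge m_0$, the bound $cd/\epsilon^2$ again suffices. Otherwise put $x=1300K_0\ln^2m_0$. For $C$ large we have $x\epsilon\le1/2$, so $\epsilon^{-k_0}x^{-k_0-1}\ge m/x\ge m_0/x^2$. Theorem 9 now gives $\mathsf N\ge cd(1+m_0/x^2)/\epsilon^2$, as required. ∎

### 7.2 Proof of Proposition 2

The first claim follows from $T_K\le\mathcal L_{K+1}$ and $\min\mathcal L_{K+1}\le\mathrm{OPT}+k/(K+1)$.

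For the second, let $\mathcal W=[0,1]$. Take $k$ distributions with loss $1-w/2$, take $K+1$ with loss $2\epsilon w$, and give the rest loss $0$. Then $\mathrm{OPT}=0$. The slope of $j\mathcal L_j$ is
$$-\tfrac12\min\{j,k\}+2\epsilon\min\{K+1,(j-k)_+\}<0.$$
So the minimizer is $w=1$, where $T_K\ge2\epsilon$. ∎

### 7.3 Proof of Lemma 3

Since $|X(O)|\le k$, we have $\sum_{Y\subseteq X(O)}k^{-|Y|}\le e$. Averaging over $O$ gives $\sum_Y\pi(Y)k^{-|Y|}\le e$, so $1/\rho_Y\le ek^{|Y|}/\pi(Y)$. With
$$W_Y=k^{2|Y|}\omega_Y=\Gamma^{|Y|}\pi(Y)/p(Y),$$
it follows that
$$\Omega\le e\max_YW_Y,\qquad V\le2e^3\max_YW_Y^2\min\{m,1/\pi(Y)\}. \tag{4}$$
Put $x=L/\Gamma$, and note that $1/L\le60k^2$. We give one design for each term of the minimum in $\Psi(x)$.

*First design.* Make each $O$ its own cluster, with kernel $O$. The empty cell has $W_\emptyset=\pi(\emptyset)=1$. The other cells have $W_{\{c\}}=\Gamma\max\{\pi_c,1/L\}$.

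If $\pi_c\ge1/L$, then $W_{\{c\}}^2/\pi_c\le\Gamma^2$. Otherwise $W_{\{c\}}^2m=m/x^2$. By (4), $\Omega=O(k^2\Gamma)$ and $V=O(\Gamma^2+m/x^2)$.

*Second design.* Put $\tau=x\epsilon\le1$ and $\sigma=\tau K^{-1/k}$. While some $Q\subseteq[m]$ is contained in more than $\sigma^{|Q|}|\mathcal A|$ unassigned members, take an inclusion-maximal such $Q$. It is nonempty. Make those members a cluster with kernel $Q$.

Let $Y'\subseteq[m]$ have size $y$. Maximality of the kernels and the stopping condition give
$$\pi_c>\sigma^{|Q_c|},\qquad \pi(\{c\}\cup Y')\le\pi_c\sigma^y,\qquad \pi(Y')\le\sum_c\pi_c\sigma^y+\sigma^y\le2\sigma^y.$$
Let $A=\max\{1,\tau^{-k}/K\}$. Then $(\sigma/\tau^2)^y\le A$ for $0\le y\le k$.

For a cell $Y=Y'$, we get $W_Y\le2(\sigma/\tau)^y\le2$ and $W_Y^2/\pi(Y)\le2A$.

For a cell $Y=\{c\}\cup Y'$, we get $W_Y\le\Gamma\max\{1,1/L\}$ and
$$W_Y^2/\pi(Y)\le\Gamma^2(\pi_c/p_c^2)(\sigma/\tau^2)^y.$$
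If $p_c=1$, this is at most $\Gamma^2A$. Otherwise $p_c=L\pi_c$. Since $|Q_c|\le k-y$, we have $\pi_c\ge\sigma^{k-y}$, and the expression is at most
$$\Gamma^2L^{-2}\sigma^{-k}(\sigma/\tau)^{2y}\le\Gamma^2(K/L)^2\tau^{-k}/K\le3600k^4\Gamma^2A.$$
Finally, $x\le K$ gives $A\le1+\epsilon^{-k}x^{-k-1}$. Apply (4) and choose the better design. ∎

### 7.4 Proof of Lemma 4

Let $E=\sqrt{2n\ln(4m|\mathcal A|/\delta)}\ge1$. It bounds the regret of every Hedge instance, and $4\Omega E\le n\alpha$.

*Proof of (3).* The iterates are defined in all rounds, even after elimination. By the Hoeffding–Azuma inequality, a union bound and convexity, with probability at least $1-\delta/4$,
$$\sum_{t\le n}r^O_{t,i}\ge n(R_i(w^O)-\lambda)-E\qquad\text{for all }O,i.$$
Apply the regret bound of $g(O,i)$ up to the last round in which $O$ is active. This gives
$$\sum_{t\le n}g_t(O,i)r^O_{t,i}\ge n\,e_i(O)\,\mathbb I[O\in\mathcal S]-2E,$$
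which holds trivially when $i\in O$.

By the elimination rule, $\sum_{t\le n}y_t(O,Y)\le n\alpha/\omega_Y+1$ for every $O\in\mathcal A_Y$. The average of these sums over $\mathcal A_Y$ is the total reward of $q^Y$. Its regret bound therefore yields
$$\frac n{|\mathcal A_Y|}\sum_{O\in\mathcal S\cap\mathcal A_Y}e_i(O)\le\frac{n\alpha}{\omega_Y}+4E\le\frac{2n\alpha}{\omega_Y},$$
where we used $\omega_Y\le\Omega$. Multiplying by $\pi(Y)/n$ proves (3).

*Survival.* Fix a feasible $O$ with witness $w^*$, and drop $O$ from the notation. Let $Y\subseteq X(O)$, and let $t$ be a round in which $O$ is active. The regret bounds of the gates $h$ give
$$\omega_Y\sum_{s\le t}y_s(Y)\le\sum_{Y'\subseteq X(O)}\omega_{Y'}\Big(\sum_{s\le t}y_s(Y')\Big)_+\le\sum_{s\le t}\langle u_s,r_s\rangle+\Omega E.$$
The vector $u_s$ is nonnegative, vanishes on $O$, and has $\|u_s\|_1\le\Omega$. By the maximal Hoeffding–Azuma inequality, with probability at least $1-\delta/4$ the right side is, for all $t$, at most
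$$\sum_{s\le t}\sum_iu_{s,i}\big(R_i(w_s)-R_i(w^*)\big)+2\Omega E. \tag{5}$$

Let $x_j$ and $v_j$, $j\le nB$, be the query points and stochastic gradients of the inner steps. Let $\bar v_j$ be the conditional mean of $v_j$. By the definition of $\mu_t$,
$$\sum_i(q^Y_{t,i})^2/\mu_{t,i}\le2\min\{m,1/\rho_Y\}.$$
The triangle inequality gives $\sum_iu_{t,i}^2/\mu_{t,i}\le V$, and so $\mathrm E\|v_j\|_*^2\le G^2V$.

By convexity and (F1), the double sum in (5) is, for all $t$, at most
$$\frac1B\Big(\frac{D^2}\eta+\frac\eta2\sum_{j\le nB}\|v_j\|_*^2+\max_{l\le nB}\Big|\sum_{j\le l}\langle\bar v_j-v_j,x_j-w^*\rangle\Big|\Big).$$
The martingale increments have second moment at most $8D^2G^2V$. By Doob's $L^2$ inequality, the displayed variable has mean at most
$$(\sqrt2+4\sqrt2)\sqrt{dVn/B}\le\delta n\alpha/4.$$
It is thus at most $n\alpha/2$ with probability at least $1-\delta/2$. Then (5) is at most $n\alpha$, and $O$ is never eliminated. ∎

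### 7.5 Proof of Lemma 5

Let $H$ consist of the kernels of all clusters with $\xi'_c=1$, together with all revealed $i$ with $\xi'_i=1$.

Consider $i\notin H$. It can belong to $O^\circ$ only if it belongs to $X(O^\circ)$. The posterior probability of this is $0$ if $i$ was revealed, and at most $\epsilon/4$ otherwise. By convexity,
$$R_i(\hat w)\le\lambda+\epsilon/4+\mathrm E[e_i(O^\circ)\mid\text{revealed values}]\qquad\forall i\notin H. \tag{6}$$

*The size of $H$.* Each index revealed in Step 3 lies in $X(O^\circ)$ with conditional probability more than $\epsilon/4$, and at most $k$ indices do so. The expected number of revealed indices is therefore at most $4k/\epsilon$.

Whether $i$ is revealed depends only on $O^\circ$ and $(\xi_v)_{v\ne i}$. So the expected number of revealed $i$ with $\xi_i=1$ is at most $4kL$. Also $\sum_cp_c\le L$, and each kernel has at most $k$ elements. Hence $\mathrm E|H\setminus O^\circ|\le5kL$, and
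$$\Pr[|H|>K]\le\frac{5kL}{K-k+1}\le\frac{5k^2L}K=\frac1{12}.$$

*The last term of (6).* Write $\xi_Y=\prod_{v\in Y}\xi_v$, and define
$$Z_i=\frac1{|\mathcal A|}\sum_{O\in\mathcal S}e_i(O)\frac{\xi_{X(O)}}{p(X(O))}.$$
Given $O^\circ=O$, the law of $\xi'$ has density $\xi_{X(O)}/p(X(O))$ with respect to the law of $\xi$. The revealed values are a function of $\xi'$. By Jensen's inequality and Bayes' rule,
$$\mathrm E\max_i\mathrm E[e_i(O^\circ)\mid\text{revealed values}]\le\mathrm E\max_i\mathrm E[e_i(O^\circ)\mid\xi']=\frac{|\mathcal A|}{|\mathcal S|}\,\mathrm E\max_iZ_i.$$

Let $I$ be any set of at most $1/\gamma$ symbols. Grouping the members $O$ by $Y=X(O)\cap I$ and applying (3), we get
$$\mathrm E[Z_i\mid\xi_I=1]=\frac1{|\mathcal A|}\sum_{O\in\mathcal S}\frac{e_i(O)}{p(X(O)\cap I)}\le2\alpha\sum_{Y\subseteq I}\gamma^{|Y|}\le2e\alpha.$$
For $j\le\lceil\ln m\rceil$, the power $Z_i^{j-1}$ is a nonnegative combination of monomials $\xi_I$ with $|I|\le1/\gamma$. Hence $\mathrm EZ_i^j\le2e\alpha\,\mathrm EZ_i^{j-1}$. Taking $j=\lceil\ln m\rceil$,
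$$\mathrm E\max_iZ_i\le\Big(\sum_i\mathrm EZ_i^j\Big)^{1/j}\le2e^2\alpha.$$
The maximum over $i$ of the last term in (6) thus has mean at most $30\alpha$. It exceeds $\epsilon/4$ with probability at most $120\alpha/\epsilon=1/12$. ∎

### 7.6 Proof of Theorem 6

If $K+1\ge2k/\epsilon$, use Proposition 2, (F4) and Markov's inequality.

Otherwise, test a level $\lambda$ as follows. Start with $\mathcal A$ equal to all $k$-sets, and run Algorithm 1 with the design of Lemma 3. Accept if $|\mathcal S|\ge|\mathcal A|/2$, and reject if $\mathcal S=\emptyset$. In the remaining case, replace $\mathcal A$ by $\mathcal S$ and repeat with fresh samples.

Bisect $[0,1]$ for $\lceil\log_2(2/\epsilon)\rceil$ steps, lowering the upper end on acceptance and raising the lower end on rejection. There are at most $\lceil\log_2(2/\epsilon)\rceil(1+k\log_2m)$ runs. Let $1/\delta$ be twelve times this number.

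With probability at least $11/12$, the conclusion of Lemma 4 holds in every run. Then no $\lambda\ge\mathrm{OPT}$ is rejected, so the final upper end is at most $\mathrm{OPT}+\epsilon/2$. If that end is still $1$, every model satisfies (1). Otherwise round the ensemble accepted there. By Lemma 5, the overall success probability is at least $3/4$.

Each run draws $n(m+B)\le n(m+1)+1024dV/(\delta\alpha)^2$ samples, and Lemma 3 gives the stated total. There are at most $m^k$ models, each in at most $2^k$ cells, which gives the operation count. ∎

### 7.7 Proof of Lemma 7

Fix $a\in\mathcal G$, a witness $w^*$, and $\zeta>0$. Let $\chi_j$ indicate that entry $j$ is not skipped, and put $g_j=0$ on skipped entries. By (F1) and Assumption 4,
$$\sum_jg_j\big(\ell(w_j;z_j)-\ell(w^*;z_j)\big)\le d+\tfrac12\sum_jg_j^2.$$
By feasibility and Hoeffding's lemma, $\exp\big(\sum_{j\le l}[g_j(\ell(w^*;z_j)-\lambda)-g_j^2/8]\big)$ is a supermartingale in $l$. So, except with probability $e^{-\zeta}$, we have $\sum_j(g_jr_j-g_j^2)\le d+\zeta$.

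For $x\in[0,1]^m$, put $X_j=\chi_j(x_{i_j}r_j-x_{i_j}^2)$. On the same event, (F3) gives, for all $x$,
$$\sum_jX_j\le d+\zeta+3m(1+\ln N). \tag{7}$$

Now fix $x\in[0,1/2]^m$, so that $|X_j|\le1$. Conditionally on the earlier entries,
$$\mathrm E_jX_j=\sum_{i\notin O}\frac{a_i}m\big(x_i(R_i(w_j)-\lambda)-x_i^2\big),\qquad \mathrm E_jX_j^2\le4\sum_{i\notin O}\frac{a_i}mx_i^2.$$
Since $e^{-X}\le1-X+X^2$ for $|X|\le1$, we have $\sum_j(\mathrm E_jX_j-\mathrm E_jX_j^2)\le\sum_jX_j+\zeta$ except with probability $e^{-\zeta}$. Together with (7) and convexity, this yields
$$n\sum_{i\notin O}a_i\big(x_i(R_i(w^O)-\lambda)-5x_i^2\big)\le d+2\zeta+3m(1+\ln N).$$

Take a union bound over $a\in\mathcal G$ and over all $x$ whose entries are multiples of $1/N$. Each set has at most $N^m$ elements, so $\zeta=2m\ln N+\ln(2/\delta)$ suffices.

Choose $x_i$ by rounding $e_i(O)/10$ down to this grid. The term in parentheses is then at least $e_i(O)^2/20-5/N^2$, and the lemma follows. ∎

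### 7.8 Proof of Theorem 8

Fix $\lambda$. As long as $\sum_ia_i\le1$, the Cauchy–Schwarz inequality shows that one round increases this sum by at most $\beta/(J\alpha)\le1/(2J)$. The sum starts at $1/4$, so it never exceeds $3/4$. In particular, $\bar a\in\mathcal G$ in every round.

Take $n=\lceil C'(d+m)\ln(dm/(\epsilon\delta))/\beta^2\rceil$ for a large constant $C'$. The following three events each have probability at least $1-\delta$.

- For a given feasible $O$, if there is one, and all $\bar a\in\mathcal G$, we have $\sum_i\bar a_ie_i(O)^2\le\beta^2/2$. This is Lemma 7.
- For all $\bar a\in\mathcal G$, at most $2n$ entries have $U_j\le\bar a_{i_j}$. Each count is binomial with mean at most $n$, so the failure probability is at most $N^me^{-n/3}$.
- All estimates in Step 2 are accurate. By Hoeffding's inequality, $O(mk\ln(m/\delta)/\epsilon^2)$ samples per round suffice.

Assume all three events hold. Since $\hat e_i\le e_i$ and $a_i\le2\bar a_i$, a level $\lambda\ge\mathrm{OPT}$ is not rejected.

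Suppose a model is returned. In each round, the number of $i$ with $\hat e_{t,i}>J\alpha$ is strictly less than
$$4m\beta^2/(J\alpha)^2=m/(FJ^2)\le b+1.$$
Let $H$ collect these indices and the sets $O_t$. Then $|H|\le J(k+b)\le K$.

For $i\notin H$, the inequality $1+y\ge2^y$ on $[0,1]$ shows that the final weight satisfies
$$\tfrac34\ge a_i\ge\tfrac1{4m}\,2^{\sum_t\hat e_{t,i}/(J\alpha)}.$$
Thus $\frac1J\sum_t\hat e_{t,i}\le\alpha\log_2(3m)=\epsilon/4$. The $t$-th selected model has risk at most $\lambda+\hat e_{t,i}+\epsilon/4$ on $\mathcal P_i$. By convexity, the returned model has $T_K\le\lambda+\epsilon/2$.

The weights never decrease, so the sets of entries with $U_j\le\bar a_{i_j}$ are nested. At most $2n$ pool samples are therefore drawn. Step 2 costs $O(mK\ln(m/\delta)/\epsilon^2)$ in total, because $Jk\le K$.

If $K<2k$, then $J=1$ and $b=K-k$. Otherwise $b=k$ and $J\ge K/(4k)$. In both cases $F\le1+16mk/(K(K-k+1))$.

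Finally, bisect over $\lambda$ as in Section 7.6, with a fresh pool for each level and $1/\delta=9\lceil\log_2(2/\epsilon)\rceil$. ∎

### 7.9 Proof of Theorem 9

For $\theta\in\{\pm1\}^d$ and $0<\Delta\le1/2$, a *$\theta$-source* emits independent pairs $(l,y)$. Here $l$ is uniform on $[d]$, and $y\in\{\pm1\}$ has conditional mean $\Delta\theta_l$. The next lemma is proved in Appendix A.

**Lemma 10.** For $d\ge12$ there are nonempty $U,U'\subseteq\{\pm1\}^d$ with two properties.

1. $\langle u,u'\rangle\le d/2$ for all $u\in U$ and $u'\in U'$.
2. Observe a fixed number of outputs of a $\theta$-source, at most $n_0=d/(2\cdot10^6\Delta^2)$. Their laws under $\theta\sim\mathrm{Unif}(U)$ and $\theta\sim\mathrm{Unif}(U')$ are within total variation $1/8$.

*The bound $cd/\epsilon^2$.* Let all distributions be the same $\theta$-source, with $\Delta=20\epsilon$, $\mathcal W=[-1,1]^d$ and loss $1/2-yw_l/4$. A solution of (1) has $\langle\theta,\hat w\rangle\ge0.8d$.

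On the other hand, $\langle u+u',\hat w\rangle\le\|u+u'\|_1=d+\langle u,u'\rangle\le1.5d$. So a solution reveals whether $\theta\in U$ or $\theta\in U'$, and more than $n_0$ samples are needed.

*Parameters.* Put $K'=1300K\ln^2m$ and $\varphi=\Psi(K')-1$. By the bound just proved, we may assume $\varphi>1$. Then $m>K'^2$ and $K'\epsilon<1$. Set
$$r=\big\lfloor\min\{1/(4\epsilon),m/2\}/k\big\rfloor\ge1,\qquad L_0=\lceil8K\ln m\rceil,\qquad \Delta=72L_0\epsilon\le1/2.$$
Let $M$ be the largest power of two not exceeding $\min\{K(kr/K)^k,\ m/(5\ln m)\}$. Using $kr\ge\min\{1/(8\epsilon),m/4\}$ and $9\le L_0\le9K\ln m$, we obtain
$$M\ge\frac12\min\Big\{\frac K{(8K\epsilon)^k},\frac m{5\ln m}\Big\}\ge\frac{\varphi K'^2}{16\ln m}\ge\varphi L_0^2. \tag{8}$$

*The candidates.* Choose $A_1,\dots,A_M\subseteq[k]\times[r]$ independently, each with one uniform element from each of the $k$ rows. Fix $H\subseteq[k]\times[r]$ with $|H|\le K$. By the AM–GM inequality, $\Pr[A_j\subseteq H]\le(K/(kr))^k\le K/M$.

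Thus $H$ contains at least $L_0$ of the $A_j$ with probability at most $(eK/L_0)^{L_0}\le m^{-8K}$. There are at most $m^K$ sets $H$. We can therefore fix the $A_j$ so that each such $H$ contains $A_j$ for fewer than $L_0$ indices $j$.

*The problem.* Let $\mathcal W$ be the convex hull of the points $(\mathbf 1_{A_j},\mathbf e_j,\mathbf e_j\otimes u)$, for $j\in[M]$ and $u\in U$. A point $w=(x,t,v)$ has $t$ in the simplex, $x_h=\sum_{j:h\in A_j}t_j$, and $v_j\in t_j\,\mathrm{conv}(U)$. Source $j$ is a $\theta_j$-source. The distributions are as follows.

- For each $h\in[k]\times[r]$ there is a *marker*, with deterministic loss $(1+x_h)/2$.
- For each dyadic interval $I\subseteq[M]$ there are $|I|$ identical *tests*. A sample is $(j,l,y)$, with $j$ uniform in $I$ and $(l,y)$ drawn from source $j$. Its loss is $1/2+(\Delta t_j-yv_{j,l})/4$.

There are at most $m/2$ markers and $M(1+\log_2M)\le m/2$ tests. Pad to $m$ with constant loss $1/2$. All losses lie in $[0,1]$, we may take $G=1/2$, and $D^2\le(k+1+d)/2$. So $G^2D^2\le d$.

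Pick $j^*$ uniformly in $[M]$. Draw $\theta_{j^*}$ uniformly from $U$, and the other $\theta_j$ independently and uniformly from $U'$. The point $(\mathbf 1_{A_{j^*}},\mathbf e_{j^*},\mathbf e_{j^*}\otimes\theta_{j^*})$ has risk $1/2$ everywhere except on $k$ markers. Hence $\mathrm{OPT}\le1/2$.

*Every solution has $t_{j^*}\ge1/8$.* Let $w$ satisfy (1), and suppose $t_{j^*}<1/8$. The set $H=\{h:x_h>2\epsilon\}$ has at most $K$ elements. The indices $j$ with $A_j\not\subseteq H$ carry $t$-mass at most $2\epsilon kr\le1/2$. So fewer than $L_0$ indices carry mass at least $1/2$.

Let $t'$ be $t$ with entry $j^*$ set to zero, and put $\kappa=1/(8L_0)$. Then $\{j:t'_j\ge\kappa\}$ has $t'$-mass more than $1/4$.

Consider the maximal dyadic intervals on which $t'$ has average at least $\kappa$. They are disjoint and cover that set. None is the whole of $[M]$, since $M>8L_0$ by (8). Each has a parent with average below $\kappa$, and so has average below $2\kappa$ itself. Their total length therefore exceeds $1/(8\kappa)=L_0>K$.

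By the first part of Lemma 10, each test attached to such an interval $I$ has risk
$$\frac12+\frac\Delta{4|I|}\sum_{j\in I}\Big(t_j-\frac{\langle\theta_j,v_j\rangle}d\Big)\ge\frac12+\frac\Delta{8|I|}\sum_{j\in I}t'_j\ge\frac12+\frac{\Delta\kappa}8>\frac12+\epsilon.$$
There are more than $K$ such tests, which contradicts (1).

*Finding $j^*$ is expensive.* Consider an algorithm with budget $S$. Each sample consumes at most one output of one source. Run the algorithm in the null experiment, where every $\theta_j$ is uniform on $U'$. Let $\mathcal J$ contain the sources read more than $n_0$ times and the indices with $t_j\ge1/8$ in the output. Then $|\mathcal J|\le S/n_0+8$.

For each value of $j^*$, couple the true and null experiments. Use the same internal randomness and the same outputs of all other sources. By Lemma 10, the first $\lfloor n_0\rfloor$ outputs of source $j^*$ can be made to agree with probability at least $7/8$.

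If they agree and $j^*\notin\mathcal J$, the two runs coincide and the true run fails. Averaging over $j^*$,
$$\frac23\le\frac18+\frac{S/n_0+8}M.$$
Since $M\ge81$, we get $S\ge Mn_0/3$. By (8) and the value of $\Delta$, this is at least a constant times $\varphi d/\epsilon^2$. ∎

## 8 Conclusion

We have determined how the sample complexity of GDRO with outliers depends on the number of abandoned distributions. Up to logarithmic factors, full efficiency returns at $K^*=\min\{\sqrt{mk},k\epsilon^{-k/(k+1)}\}$. For a fixed number of outliers, this is polynomially earlier than the average top-$k$ risk allows.

Three questions remain open. The bounds of Theorem 1 differ by a polylogarithmic factor inside the $k$-th power, which matters when $k$ grows. We have not matched the additive terms that do not involve $d$. Finally, our algorithms take time exponential in $k$.

## Appendix A Supporting Lemmas

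### A.1 Proof of Lemma 10

Choose an integer $s$ with $e^{d/16}<2^s\le2e^{d/16}$. We have $\sum_{j\le d/100}\binom dj\le(100e)^{d/100}<2^s$. So we can greedily choose $f_1,\dots,f_d\in\mathbb F_2^s$ such that any $\lfloor d/100\rfloor$ of them are linearly independent. Let
$$U=\big\{\big((-1)^{\langle a,f_l\rangle}\big)_{l\in[d]}:a\in\mathbb F_2^s\big\}.$$
This is a group under the coordinatewise product $\circ$.

A uniform sign vector $\psi$ has $\langle\psi,u\rangle>d/2$ for some $u\in U$ with probability at most $2e^{d/16}e^{-d/8}<1$. Fix a $\psi$ for which this does not happen, and let $U'=\psi\circ U$. The group structure gives the first property.

Under both uniform laws, any $\lfloor d/100\rfloor$ coordinates of $\theta$ are independent uniform signs. Condition on the indices $l$ of $n\le n_0$ outputs, and let $n_l$ count the occurrences of $l$.

The labels at coordinate $l$ have one of two laws $\mathcal Q_l^\pm$, according to the sign of $\theta_l$. The divergence per label is $\Delta\ln\frac{1+\Delta}{1-\Delta}\le4\Delta^2$. By Pinsker's inequality, the two laws are at total variation $\tau_l\le\Delta\sqrt{2n_l}$. Hence we can write
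$$\mathcal Q_l^\pm=(1-\tau_l)\mathcal M_l+\tau_l\mathcal M_l^\pm,$$
where $\mathcal M_l$ does not depend on the sign.

Call $l$ *exposed* if its labels come from the second component. The exposed set is independent of $\theta$. Given an exposed set of size at most $d/100$, the data have the same law under both priors. By Markov's inequality and the Cauchy–Schwarz inequality, the total variation is at most
$$\frac{100}d\sum_l\tau_l\le100\Delta\sqrt{2n/d}\le\frac18.$$
∎
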